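# Approximating the Euclidean Wasserstein Barycenter with Accuracy Exponent $d/2+O(1)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Wasserstein barycenter of $k$ probability distributions minimizes the average optimal transport cost to them. For distributions supported on $n$ points of $\mathbb R^d$, with $d$ fixed, Agarwal, Raghvendra, Shirzadian, and Yao gave a randomized $(1+\varepsilon)$-approximation algorithm that runs in $\widetilde O(nk\varepsilon^{-2d-4})$ time.

We give a deterministic algorithm that runs in $\widetilde O(nk\varepsilon^{-(d+3)/2})$ time. We also give a randomized algorithm that runs in $\widetilde O(N+n\varepsilon^{-(d+7)/2})$ time, where $N\le nk$ is the number of input atoms. Both choose the barycenter from a set of $O(n\varepsilon^{-d/2}\log\frac1\varepsilon)$ candidate points, which is optimal up to the logarithm. Finally, we show that lowering the coefficient $1/2$ of $d$ in the running time would beat exhaustive search for cliques in hypergraphs.

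## 1 Introduction

Optimal transport measures the distance between two distributions by the work needed to move one onto the other. The corresponding average of several distributions is their *Wasserstein barycenter*. The support of a barycenter is not given in advance, so an algorithm must search the ambient space as well as solve a transport problem.

In fixed dimension, Agarwal et al. [1] showed that a relative approximation can be found in time near-linear in $nk$. The price of accuracy is high: their running time contains a factor $\varepsilon^{-8}$ in the plane and $\varepsilon^{-10}$ in three dimensions. This paper lowers these factors to $\varepsilon^{-2.5}$ and $\varepsilon^{-3}$, and studies how the exponent must grow with the dimension.

**1.1 Problem statement.** For finitely supported probability distributions $\mu,\nu$ on $\mathbb R^d$, let $w(\mu,\nu)$ be the 1-Wasserstein distance. This is the minimum of $\mathbb E\|x-y\|$ over couplings of $x\sim\mu$ and $y\sim\nu$, with the Euclidean norm.

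The input consists of distributions $\mu_1,\dots,\mu_k$ with finite supports $X_1,\dots,X_k$, and positive weights $\lambda_i$ that sum to one. Put $X=\bigcup_iX_i$, $n=|X|\ge2$, and $N=\sum_i|X_i|$. Define
$$\Gamma(\nu)=\sum_i\lambda_i\,w(\mu_i,\nu),\qquad \Gamma^*=\inf_\nu\Gamma(\nu),$$
where $\nu$ ranges over all finitely supported distributions on $\mathbb R^d$. We call $\nu$ a *$(1+\varepsilon)$-approximate barycenter* if $\Gamma(\nu)\le(1+\varepsilon)\Gamma^*$. The problem studied in [1] has $\lambda_i=1/k$.

We assume nothing about the masses or the spread of $X$. Hidden constants depend on $d$, and $\widetilde O$ also hides logarithmic factors. The algorithms run on a real RAM with square roots, $\exp$, $\log$, and the customary constant-time quadtree operations [14].

**1.2 Related work.** The barycenter problem is NP-hard when $d$ is part of the input [3]. For fixed $d$, it can be solved to high accuracy in time polynomial in the input, with degree $O(d)$ [2]. For the 2-Wasserstein distance, recent work gives another exact algorithm in fixed dimension [24] and an approximation scheme running in time polynomial in $(nk)^{1/\varepsilon}$ and $d$ [23]. When the support is prescribed and costs are bounded, additive error $\varepsilon$ can be reached in $\widetilde O(kn^2/\varepsilon)$ time [12].

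The closest result, and the best near-linear relative approximation we know of in the literature, is Theorem 1.1 of [1]. With probability at least $1/2$, it computes a $(1+\varepsilon)$-approximate barycenter with $O(n\varepsilon^{-d}\log n)$ atoms in time
$$O\big(nk\varepsilon^{-2d-4}\log^5n\,\log(nk)\log\log n\big).$$
We keep its general plan: construct candidate points, connect them by a sparse graph, and run a preconditioned first-order method. The last two steps come from work on transshipment and geometric transportation [13, 16, 21]. Our solver uses area convexity [15, 22], which was applied to transshipment in [7] and to fixed-support barycenters in [12].

Two known geometric ideas enter our graph. The first is that a sideways displacement of relative size $\sqrt\varepsilon$ changes a Euclidean length by only a factor $1+O(\varepsilon)$. Effects of this kind underlie small approximate Voronoi diagrams [6] and Steiner spanners with $O(n\varepsilon^{-(d-1)/2})$ edges [17]. The second is that squared distances on a grid can be represented by a layered graph that changes one coordinate at a time [8]. Directed spanners with auxiliary vertices also appear in [4], in high dimension.

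**1.3 Summary of results.** Our main theorem improves the running time and the support size of [1, Theorem 1.1], and removes its randomization. Like that theorem, it concerns the barycenter itself rather than the $k$ transport plans.

THEOREM 1.1. *Fix $d\ge1$ and let $\varepsilon\in(0,1/2]$. A $(1+\varepsilon)$-approximate barycenter with $O(n\varepsilon^{-d/2}\log\frac1\varepsilon)$ atoms, and an estimate of $\Gamma^*$ within a factor $1+\varepsilon$, can be computed deterministically in time*
$$O\big(nk\,\varepsilon^{-(d+3)/2}\log^4(n/\varepsilon)\log(nk/\varepsilon)\big).$$

The product $nk$ can be quadratic in the input size $N$. Sampling removes it.

THEOREM 1.2. *Fix $d\ge1$ and let $\varepsilon,\delta\in(0,1/2]$. A distribution with $O(n\varepsilon^{-d/2}\log\frac1\varepsilon)$ atoms that is a $(1+\varepsilon)$-approximate barycenter with probability at least $1-\delta$ can be computed in time*
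$$O(N\log n)+n\,\varepsilon^{-(d+7)/2}\log^{O(1)}(n/\varepsilon)\log(1/\delta).$$

Our candidate set, like the one in [1], depends only on $X$ and $\varepsilon$. No such set can be much smaller.

THEOREM 1.3. *Fix $d\ge2$. For every $n>d$ there is a set $X$ of $n$ points with the following property for all sufficiently small $\varepsilon$. If $Y$ supports a $(1+\varepsilon)$-approximate barycenter of every weighted family of distributions on $X$, then $|Y|=\Omega(n\varepsilon^{-d/2})$.*

For arbitrary algorithms we give a reduction. An instance of $\mathrm{CSP}(K,r)$ has $K$ variables over a domain of size $p$, and a table of allowed assignments for every set of $r$ variables. The task is to find an assignment allowed by all tables. This includes finding a $K$-clique in an $r$-uniform hypergraph. Exhaustive search takes $O(p^K)$ time.

THEOREM 1.4. *Let $\kappa>0$. Suppose that, for every large fixed $d$, a word-RAM algorithm computes a rational $(1+\varepsilon)$-approximate barycenter of equally weighted rational inputs of bit length $\mathsf S$ in time $O(\mathsf S^{o(d)}\varepsilon^{-\kappa d})$. Then for every $r\ge2$ and $\eta>0$, and every sufficiently large $K$, the problem $\mathrm{CSP}(K,r)$ can be solved in time $O(p^{(2\kappa+\eta)K})$.*

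The hyperclique hypothesis [18] asserts that $p^{K-o(1)}$ time is necessary for $K>r\ge3$. Under it, the coefficient $1/2$ is optimal. We state the theorem as a reduction because hypotheses of this kind are unsettled; refutations of the Exponential Time Hypothesis have recently been claimed (see the discussion in [9]). None of the four theorems assumes a hardness hypothesis.

The main obstacle is connecting the candidates. Applying a general Steiner spanner to $n\varepsilon^{-d/2}$ points gives about $n\varepsilon^{-d+1/2}$ edges. We instead use the inequality
$$\|u-v\|\le \frac s2+\frac{\|u-v\|^2}{2s},\tag{1.1}$$
which is tight when $\|u-v\|=s$ and whose right side is a sum over coordinates. We cut each segment into pieces whose lengths are powers of two, and represent the right side by layered graphs (Section 2). We then write the whole barycenter problem, including nonnegativity, as one $\ell_1$-regression problem over a simplex (Section 3). Section 4 proves Theorems 1.3 and 1.4.

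## 2 A Sparse Graph on a Small Candidate Set

It suffices to obtain the ratio $1+O(\varepsilon)$. In Sections 2 and 3 we therefore assume that $\varepsilon=M^{-2}$, where $M\ge\max\{8,2\sqrt d\}$ is a power of two. Put $L=\log(n/\varepsilon)$. A *scale* is a number $2^\ell$ with $\ell\in\mathbb Z$.

We use well-separated pair decompositions [10] in the following form. For a set $Z$ of $m$ points, one can compute in $O(m\log m)$ time a symmetric set $W(Z)$ of $O(m)$ ordered pairs of distinct points of $Z$ with this property: for all distinct $x,x'\in Z$, some $(a,a')\in W(Z)$ satisfies
$$\|x-a\|,\ \|x'-a'\|\le\tfrac14\|x-x'\|.\tag{2.1}$$
Such a pair has $\frac12\|x-x'\|\le\|a-a'\|\le\frac32\|x-x'\|$. By induction on distance, $W(Z)$ contains a path from $x$ to $x'$ of length at most $(\frac34+\frac32+\frac34)\|x-x'\|=3\|x-x'\|$.

**2.1 Candidate support set.** For each $(a,a')\in W(X)$ and each scale $s$ with $\frac12\varepsilon^3\|a-a'\|\le s\le2\|a-a'\|$, form the *patch*
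$$P(a,s)=\{u\in(s/M)\mathbb Z^d:\ \|u-a\|_\infty\le20s\}.$$
Let $Y$ be the union of $X$ and all patches. There are $O(n\log\frac1\varepsilon)$ patches, so $|Y|=O(n\varepsilon^{-d/2}\log\frac1\varepsilon)$.

A scale $s$ is *active at* $x\in X$ if some $x'\in X$ has $s\le\|x-x'\|\le s\varepsilon^{-3}$.

LEMMA 2.1. *If $s$ is active at $x$, then a single patch of scale $s$ contains all points of $(s/M)\mathbb Z^d$ within distance $19s$ of $x$.*

*Proof.* Among the points of $X$ at distance at least $s$ from $x$, let $x'$ be a nearest one. Take $(a,a')$ as in (2.1). Since $\|x-a\|<\|x-x'\|$, the choice of $x'$ gives $\|x-a\|<s$. Since $s\le\|x-x'\|\le s\varepsilon^{-3}$, the patch $P(a,s)$ was formed. ∎

**2.2 Graph construction.** We build a directed graph $G=(V,E)$ with $Y\subseteq V$ and positive arc costs $c_e$. Every pair in $W(Y)$ is an arc whose cost is its length.

Each patch $P$ of scale $s$ also receives a *gadget* with layers $0,\dots,d$. Layers $0$ and $d$ are both the set $P\subseteq Y$. The other layers are private copies of $P$, and their vertices are called *auxiliary*. If $u$ in layer $j-1$ and $v$ in layer $j$ agree outside coordinate $j$, we add an arc $u\to v$ of cost
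$$\frac{s}{2d}+\frac{(u_j-v_j)^2}{2s}.$$
A patch is a Cartesian product. Hence, for any $u,v\in P$, there is a unique traversal of the gadget from $u$ to $v$, and its cost is the right side of (1.1).

Section 3.2 adds $O(|Y|)$ further arcs between points of $Y$, each costing at least its length. We regard them as part of $G$ throughout. A gadget has $O(M^{d+1})$ arcs, so
$$|E|=O\big(n\varepsilon^{-(d+1)/2}\log\tfrac1\varepsilon\big).$$
The graph is strongly connected and can be built in $O(|E|L)$ time.

Let $\pi$ be its shortest-path distance. A path between points of $Y$ consists of direct arcs and complete gadget traversals. Therefore
$$\|u-v\|\le\pi(u,v)\le3\|u-v\|\qquad(u,v\in Y).\tag{2.2}$$

**2.3 Analysis.** To *round* a point $p$ to $h\mathbb Z^d$, move each coordinate to one of its two neighboring multiples of $h$, with probabilities that preserve its expectation. The result satisfies
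$$\mathbb E\tilde p=p,\qquad \|\tilde p-p\|\le\sqrt d\,h,\qquad \mathbb E\|\tilde p-p\|^2\le dh^2/4.$$

LEMMA 2.2. *For every $y\in\mathbb R^d$ there is a random point $\tilde y\in Y$ such that $\mathbb E\,\pi(x,\tilde y)\le(1+O(\varepsilon))\|x-y\|$ for all $x\in X$.*

*Proof.* Let $x_0\in X$ be nearest to $y$, and let $r=\|y-x_0\|$.

Suppose first that $r>0$ and no point of $X$ has distance in $[r,r/\varepsilon]$ from $x_0$. Then every $x\in X$ satisfies either $\|x-x_0\|<r\le\|x-y\|$ or $\|x-y\|\ge(1-\varepsilon)\|x-x_0\|$. It thus suffices to prove the lemma with $x_0$ in place of $y$. We may therefore assume that either $r=0$, or some $x_1\in X$ satisfies $r\le\|x_1-x_0\|\le r/\varepsilon$.

If $r=0$, set $s_y=0$ and $\tilde y=y$. Otherwise let $s_y$ be the scale in $(r/16,r/8]$, and obtain $\tilde y$ by rounding $y$ to $(s_y/M)\mathbb Z^d$. The point $x_1$ makes $s_y$ active at $x_0$, so $\tilde y\in Y$ by Lemma 2.1.

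Fix $x\in X$ with $D=\|x-y\|>0$; the case $D=0$ is immediate. Let $S$ be the scale in $(D/16,D/8]$. Put $s_0=\varepsilon S$ and $s_1=\max\{s_0,s_y\}$. Since $r\le D$, we have $s_1\le S$.

*Active scales.* We claim that each of $x$ and $x_0$ has a point of $X$ at distance in $[D/4,2D/\varepsilon]$. If $\|x-x_0\|\ge D/2$, each serves for the other. Otherwise $r>D/2$. Then $x_1$ serves for $x_0$, and whichever of $x_0,x_1$ is farther from $x$ serves for $x$. Now $S\le D/4$ and $2D/\varepsilon<32s_0\varepsilon^{-2}\le s_0\varepsilon^{-3}$. So every scale in $[s_0,S]$ is active at both $x$ and $x_0$.

*Cutting the segment.* Start with an ascending list $s_0,2s_0,\dots,S$, followed by a descending list $S,S/2,\dots,s_1$. Their total is less than $4S$, while $8S\le D<16S$. Insert into the ascending list at most 15 more copies of $S$, and at most one more copy of each smaller entry. By binary expansion, this can be done so that the total lies in $(D-s_0,D]$.

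Lay these lengths along the segment from $x$ to $y$ so that they end at $y$. This gives points $p_0,\dots,p_t=y$ with $\|p_0-x\|<s_0$. Consecutive pieces differ in length by a factor of at most two. An ascending piece of length $s$ lies within $18s$ of $x$. A descending piece of length $s$ lies within $2s$ of $y$, and hence within $2s+r\le18s$ of $x_0$.

*Rounding.* Round the points $p_j$ independently. For $p_j$, the grid spacing is $1/M$ times the length of the longest piece incident to it. If $s_1=s_y$, take $\tilde p_t=\tilde y$.

Consider a piece $p_{j-1}p_j$ of length $s$. Its rounded endpoints lie in $(s/M)\mathbb Z^d$, and each has moved by at most $2\sqrt d\,s/M\le s$. By Lemma 2.1, they lie in a common patch of scale $s$. The two rounding errors are independent and have mean zero, so
$$\mathbb E\,\pi(\tilde p_{j-1},\tilde p_j)\le\frac s2+\frac{s^2+2d\varepsilon s^2}{2s}=(1+d\varepsilon)s.$$
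Finally, $\|x-\tilde p_0\|\le2s_0$ and $\|\tilde p_t-\tilde y\|\le2s_0$. Summing over the pieces and using (2.2) at the two ends gives
$$\mathbb E\,\pi(x,\tilde y)\le(1+d\varepsilon)D+12s_0=(1+O(\varepsilon))D.\qquad∎$$

For a flow $f\in\mathbb R^E_{\ge0}$, write $c(f)=\sum_ec_ef_e$, and let $(Bf)(v)$ be the outflow minus the inflow at $v$. For $b\in\mathbb R^V$ with sum zero, define
$$w_G(b)=\min\{c(f):f\ge0,\ Bf=b\}.$$
This function is subadditive. By (2.2), $w(\mu,\nu)\le w_G(\mu-\nu)\le3w(\mu,\nu)$ for distributions on $Y$. Let $\nu^*$ minimize $\Gamma_G(\nu)=\sum_i\lambda_iw_G(\mu_i-\nu)$ among distributions on $Y$.

LEMMA 2.3. $\Gamma_G(\nu^*)\le(1+O(\varepsilon))\Gamma^*$.

*Proof.* Let $\mu$ be any finitely supported distribution, and let $\nu$ be the law of $\tilde y$ when $y\sim\mu$. Compose an optimal coupling of $\mu_i$ and $\mu$ with the random map $y\mapsto\tilde y$, and route the mass along shortest paths. Lemma 2.2 gives $w_G(\mu_i-\nu)\le(1+O(\varepsilon))w(\mu_i,\mu)$. Average over $i$ and take the infimum over $\mu$. ∎

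## 3 Approximate Barycenter on the Graph

**3.1 High-level overview.** We start from the mixture $\nu_0=\sum_i\lambda_i\mu_i$. Convexity of $w$ and the triangle inequality give
$$w(\nu_0,\nu)\le\Gamma(\nu)\ \text{ for every }\nu,\qquad\Gamma(\nu_0)\le2\Gamma^*.\tag{3.1}$$
The unknowns are a flow $g$ that moves $\nu_0$ to the barycenter, and flows $f_i$ that move each $\mu_i$ to it. There are two kinds of constraints: the barycenter must be nonnegative, and each $f_i$ must route its demand.

We replace both by $\ell_1$ penalties in which a unit of flow on $e$ has total influence $O(Lc_e)$. We then apply the following result of Jambulapati and Tian. Here $\Delta_m$ is the probability simplex in $\mathbb R^m$.

LEMMA 3.1 ([15, Theorem 1]). *Let $J$ be a matrix with $m$ columns, each of $\ell_1$ norm at most $\Lambda$. Let $Z$ bound its dimensions and its number of nonzero entries, and let $0<\eta\le\Lambda$. For any vectors $b$ and $h$, a pair $(z,\xi)$ with duality gap at most $\eta$ for*
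$$\min_{z\in\Delta_m}\ \max_{\|\xi\|_\infty\le1}\ \langle h,z\rangle+\langle\xi,Jz-b\rangle$$
*can be computed deterministically in $O(Z\Lambda\eta^{-1}\log m)$ time.*

**3.2 Keeping the barycenter nonnegative.** Dyadic intervals and cubes are taken half-open. For each $(a,a')\in W(Y)$, put $D=\|a-a'\|$ and let $s$ be the scale in $[D,2D)$. Record every pair $(Q,Q')$ of dyadic cubes of side $s$ such that both meet $Y$, the cube $Q$ is within distance $D/2$ of $a$, and $Q'$ is within distance $D/2$ of $a'$. This gives $O(|Y|)$ pairs. By (2.1), for any distinct $x,y\in Y$ there is a recorded pair with $x\in Q$, $y\in Q'$, and side less than $3\|x-y\|$.

Arrange the cubes of these pairs in a forest by inclusion, with the points of $Y$ as leaves. Sorting in quadtree order does this in $O(|Y|L)$ time. Represent every node by a point of $Y$ that it contains, and put $c_Q=4\sqrt d\cdot\mathrm{side}(Q)$. The additional arcs of $G$ join representatives as follows.

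- For each child $v$ of $Q$, there is an upward arc from $v$ to $Q$ and a downward arc from $Q$ to $v$.
- For each recorded pair $(Q,Q')$, there is a cross arc from $Q$ to $Q'$.

Each of these arcs costs $c_Q$, which is at least its length. Loops and parallel arcs are allowed. Let $E_0$ be this set of arcs.

For a flow $g\ge0$ on $E_0$, denote its values by $g_v^\uparrow$, $g_v^\downarrow$, and $g_{QQ'}$. Put $g_Q^\uparrow=g_Q^\downarrow=0$ for a root $Q$. Write $\nu_0(v)$ for the mass of $\nu_0$ in node $v$. We call $g$ *valid* if, at every cube $Q$,

- (V1) $g_v^\uparrow\le\nu_0(v)$ for each child $v$ of $Q$;
- (V2) $\sum_vg_v^\uparrow=g_Q^\uparrow+\sum_{Q'}g_{QQ'}$;
- (V3) $\sum_vg_v^\downarrow=g_Q^\downarrow+\sum_{Q'}g_{Q'Q}$.

Here $v$ ranges over the children of $Q$. Define the signed measure $\nu_g=\nu_0-Bg$ on $Y$, which has total mass one. If $g$ is valid, the contributions of the cubes cancel, and $\nu_g(y)=\nu_0(y)-g_y^\uparrow+g_y^\downarrow\ge0$.

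Let $\mathrm{viol}_Q$ be the sum of the positive excesses in (V1) and the absolute errors in (V2) and (V3). Define
$$\mathrm{pen}(g)=42\sum_Qc_Q\,\mathrm{viol}_Q.$$
Since $\max\{t,0\}=(t+|t|)/2$, this is an affine function plus the $\ell_1$ norm of an affine map. Each $g_e$ occurs in at most three terms, with coefficients $O(c_e)$.

LEMMA 3.2. *(i) For each distribution $\nu$ on $Y$, there is a valid $g$ with $\nu_g=\nu$ and $c(g)=O(w(\nu_0,\nu))$.*

*(ii) From any $g\ge0$ on $E_0$, one can compute in $O(|Y|)$ time a valid $\hat g$ with $w_G(\nu_g-\nu_{\hat g})\le\mathrm{pen}(g)$.*

*Proof.* (i) Take an optimal coupling of $\nu_0$ and $\nu$. For $x\ne y$, choose a recorded pair $(Q,Q')$ as above. Send the mass going from $x$ to $y$ up to $Q$, across to $Q'$, and down to $y$. Side lengths at least double from a child cube to its parent, so this route costs at most $5c_Q=O(\|x-y\|)$ per unit. The resulting flow is valid.

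(ii) Put $\Phi=\sum_Qc_Q\mathrm{viol}_Q$. We make two passes from the roots downward.

The first pass enforces (V1) and (V2). When it reaches $Q$, the value $\hat g_Q^\uparrow\le\nu_0(Q)$ is already fixed. Reduce each child's upward flow to $\nu_0(v)$ if it exceeds this value. If the left side of (V2) is then too large, decrease these flows further. If it is too small, increase them within (V1), and then decrease the outgoing cross flows if necessary. Equality is reached because $\hat g_Q^\uparrow\le\nu_0(Q)=\sum_v\nu_0(v)$.

The total absolute change $\Delta_Q$ made at $Q$ satisfies
$$\Delta_Q\le2\,\mathrm{viol}_Q+|\hat g_Q^\uparrow-g_Q^\uparrow|.$$
The last term is part of the change made at the parent, whose cost is at least $2c_Q$. Hence $\sum_Qc_Q\Delta_Q\le2\Phi+\frac12\sum_Qc_Q\Delta_Q$, and so $\sum_Qc_Q\Delta_Q\le4\Phi$.

The second pass enforces (V3) by adjusting the children's downward flows. The change it makes at $Q$ is at most
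$$\mathrm{viol}_Q+\sum_{Q'}|\hat g_{Q'Q}-g_{Q'Q}|+|\hat g_Q^\downarrow-g_Q^\downarrow|.$$
The same summation bounds its cost-weighted total by $2(\Phi+4\Phi)$.

Thus $\sum_ec_e|\hat g_e-g_e|\le14\Phi$. By (2.2), the endpoints of an arc $e\in E_0$ are joined in each direction by a path of cost at most $3c_e$. The claim follows. ∎

**3.3 Charging for unrouted demand.** We next construct a linear cost approximator in the sense of Sherman [21]. Its rows are products of partitions of unity at consecutive scales, as in the oblivious routing of [19]. A heavy-light choice of these partitions makes the bounds independent of the spread.

LEMMA 3.3. *There are a matrix $A$ with columns $A_e$, $e\in E$, and a linear map $R'$ on $\mathbb R^V$ with the same $O(|E|L)$ rows, such that:*

*(i) $A_e$ has $O(L)$ nonzero entries and $\|A_e\|_1=O(Lc_e)$;*

*(ii) $\|R'Bf-Af\|_1\le\varepsilon c(f)$ for every $f\ge0$;*

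*(iii) $(1-\varepsilon)w_G(b)\le(1+\varepsilon)c(f)+\|R'b-Af\|_1$ for every $f\ge0$ and every $b$ with sum zero.*

*Constructing $A$, and evaluating $R'b$ for a given $b$ supported on $Y$, each take $O(|E|L^2)$ time.*

*Proof.* *Partitions of unity.* Fix a coordinate $j$ and an interval $[p2^\ell,(p+1)2^\ell)$ of *level* $\ell$. Its *light half* is the half that contains the $j$th coordinate of fewer points of $Y$, with ties going to the left. Let $H^j_{\ell,p}$ be the continuous function that is $0$ to the left of the light half, $1$ to its right, and linear on it. For $p\in\mathbb Z^d$, define
$$\psi_{\ell,p}(u)=\prod_{j=1}^d\big(H^j_{\ell,p_j-1}(u_j)-H^j_{\ell,p_j}(u_j)\big).$$
For each $\ell$, these functions are nonnegative, sum to one, and are $O(2^{-\ell})$-Lipschitz. Moreover, $\psi_{\ell,p}(u)=0$ unless $\|u-2^\ell p\|_\infty<2^\ell$.

Call a level *light for* $u\in Y$ if some coordinate of $u$ lies in a light half at that level. Each time this happens in coordinate $j$, the number of points that share the interval of $u_j$ at least halves at the next lower level. Hence $u$ has at most $d\log_2|Y|=O(L)$ light levels.

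Suppose that $u,v\in Y$ satisfy $\|u-v\|<2^{\ell-1}$, and that $\ell$ is light for neither. Then their coordinates lie on the same side of every light half of level $\ell$. Consequently,
$$\psi_{\ell,p}(u)=\psi_{\ell,p}(v)\quad\text{for all }p.\tag{3.2}$$

*An infinite matrix.* For $v\in V$, let $\bar v\in Y$ be its position. Put $C=5\sqrt d$. The matrix $R$ has a row $(\ell,q,p)$ for all $\ell\in\mathbb Z$ and $q,p\in\mathbb Z^d$, whose entry at $v$ is
$$C\,2^\ell\,\psi_{\ell-1,q}(\bar v)\,\psi_{\ell,p}(\bar v).$$
It also has one row for each auxiliary vertex $v$. The only nonzero entry of that row is at $v$, and equals the scale $s_v$ of its gadget. We claim that
$$w_G(b)\le\|Rb\|_1\qquad\text{whenever $b$ has sum zero}.\tag{3.3}$$

Arcs with zero displacement join an auxiliary vertex $v$ and $\bar v$ in each direction at cost at most $s_v/2$. The auxiliary rows therefore pay for moving all demand to $Y$. This move does not change the other rows, so we may assume that $b$ is supported on $Y$.

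By (2.2) and Kantorovich–Rubinstein duality, $w_G(b)\le3\langle\phi,b\rangle$ for some 1-Lipschitz function $\phi$ on $\mathbb R^d$. Put $\phi_\ell=\sum_p\phi(2^\ell p)\psi_{\ell,p}$. Then $\phi_\ell\to\phi$ as $\ell\to-\infty$. By (3.2), $\phi_\ell$ is constant on $Y$ for all large $\ell$. Therefore
$$\langle\phi,b\rangle=\sum_\ell\langle\phi_{\ell-1}-\phi_\ell,b\rangle=\sum_{\ell,q,p}\big(\phi(2^{\ell-1}q)-\phi(2^\ell p)\big)\langle\psi_{\ell-1,q}\psi_{\ell,p},b\rangle.$$
Whenever the product $\psi_{\ell-1,q}\psi_{\ell,p}$ is not identically zero, its coefficient has absolute value at most $\frac32\sqrt d\,2^\ell$. This proves (3.3).

*Truncation.* Consider the column of $RB$ for an arc $e=(u,v)$, and put $r=\|\bar u-\bar v\|$. The definition of the costs gives $r\le\sqrt d\,c_e$, and $s\le2dc_e$ if $e$ belongs to a gadget of scale $s$. So the auxiliary rows contribute $O(c_e)$ to this column.

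At level $\ell$, the column has $O(1)$ nonzero entries. Their absolute values sum to at most $\min\{2C2^\ell,O(r)\}$. If $2^\ell>4r$, they vanish by (3.2) unless $\ell$ or $\ell-1$ is light for $\bar u$ or $\bar v$. Hence the column has norm $O(Lc_e)$.

Obtain $A_e$ by zeroing the levels with $2^\ell<\varepsilon c_e/(4C)$. This leaves $O(L)$ nonzero entries, which proves (i). The removed entries have total absolute value at most $\varepsilon c_e$, so
$$\|RBf-Af\|_1\le\varepsilon c(f)\qquad(f\ge0).\tag{3.4}$$
Obtain $R'$ from $R$ by zeroing every row in which $A$ vanishes; such rows are not stored. Then (3.4) gives (ii). Applied to an optimal flow for $b$, it also gives $\|(R-R')b\|_1\le\varepsilon w_G(b)$. By (3.3) and (3.4),
$$w_G(b)\le c(f)+\|R(b-Bf)\|_1\le c(f)+\|R'b-Af\|_1+\varepsilon w_G(b)+\varepsilon c(f),$$
which is (iii).

*Running time.* A point lies in a light half only when both halves are nonempty. The light levels of all points can therefore be listed in $O(|Y|L)$ time from the compressed binary tries of the coordinates. A binary search identifies the light half of any given interval. So each entry of $A$ takes $O(L)$ time.

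A row $(\ell,q,p)$ is supported on $O(1)$ dyadic cubes of side $2^{\ell-2}$. On each cube it is a polynomial of degree at most two in each coordinate. In quadtree order, the points of $Y$ in a dyadic cube are consecutive. Hence prefix sums of $b(u)u^\alpha$, for $\alpha\in\{0,1,2\}^d$, give each entry of $R'b$ in $O(L)$ time. ∎

**3.4 The penalized objective.** For flows $g\ge0$ on $E_0$ and $f\ge0$ on $E$, define
$$F_i(g,f)=\mathrm{pen}(g)+\varepsilon c(g)+c(f)+\|R'(\mu_i-\nu_0)+Ag-Af\|_1.$$

LEMMA 3.4. *(i) For all $g$, $f$, and $i$, we have $w(\mu_i,\nu_{\hat g})\le(1+O(\varepsilon))F_i(g,f)$.*

*(ii) There are flows $g^*,f_1^*,\dots,f_k^*$ with $c(g^*)=O(w(\nu_0,\nu^*))=O(\Gamma^*)$ and $c(f_i^*)=w_G(\mu_i-\nu^*)$, such that*
$$\sum_i\lambda_iF_i(g^*,f_i^*)\le(1+O(\varepsilon))\Gamma^*.$$

*Proof.* (i) Put $b=\mu_i-\nu_g=\mu_i-\nu_0+Bg$. Lemma 3.2(ii) gives $w(\mu_i,\nu_{\hat g})\le w_G(b)+\mathrm{pen}(g)$. Lemma 3.3(ii) gives
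$$\|R'b-Af\|_1\le\|R'(\mu_i-\nu_0)+Ag-Af\|_1+\varepsilon c(g).$$
Now apply Lemma 3.3(iii).

(ii) Take $g^*$ from Lemma 3.2(i) for $\nu^*$, and let $f_i^*$ be an optimal flow for $\mu_i-\nu^*$. By (3.1) and Lemma 2.3, $w(\nu_0,\nu^*)=O(\Gamma^*)$. We have $\mathrm{pen}(g^*)=0$ and $\mu_i-\nu_0=Bf_i^*-Bg^*$. Lemma 3.3(ii) therefore gives
$$F_i(g^*,f_i^*)\le(1+\varepsilon)c(f_i^*)+2\varepsilon c(g^*).$$
Average over $i$ and use Lemma 2.3. ∎

**3.5 Deterministic algorithm.** We first estimate $\Gamma^*$ crudely. Let $T$ be a minimum spanning tree of $W(X)$. Every edge on the tree path from $x$ to $x'$ has length at most $3\|x-x'\|$, so $T$ stretches distances by at most $3n$. Let $\Gamma_T$ be the cost of $\nu_0$ in the metric of $T$. It can be computed from subtree masses in $O(nk)$ time. By (3.1), $\Gamma^*\le\Gamma_T\le6n\Gamma^*$. If $\Gamma_T=0$, we return $\nu_0$.

By Lemmas 2.3 and 3.4, there is a constant $C'$ with $c(g^*)+\sum_i\lambda_ic(f_i^*)\le C'\Gamma^*$. For each $U=2^{-j}C'\Gamma_T$ with $0\le j\le\lceil\log_26n\rceil$, we solve
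$$\min\Big\{\sum_i\lambda_iF_i(g,f_i):\ g,f_i\ge0,\ \ c(g)+\sum_i\lambda_ic(f_i)\le U\Big\}$$
to additive error $\varepsilon U$. We keep the solution with the smallest objective value $F$, and return $\nu_{\hat g}$ and $F$.

One value of $U$ lies in $[C'\Gamma^*,2C'\Gamma^*]$. Lemma 3.4 therefore gives
$$\Gamma^*\le\Gamma(\nu_{\hat g})\le(1+O(\varepsilon))F\le(1+O(\varepsilon))\Gamma^*.$$

To solve one such program, use the variables $c_eg_e/U$ and $\lambda_ic_ef_{i,e}/U$, together with one slack variable. They range over a simplex. The objective is an affine function plus the $\ell_1$ norm of an affine map. The matrix of this map has $O(k|E|L)$ nonzero entries, and each column has norm $O(LU)$; for the columns of $g$ we use $\sum_i\lambda_i=1$. Lemma 3.1 with $\eta=\varepsilon U$ takes
$$O\big(k|E|\,\varepsilon^{-1}L^2\log(k|E|)\big)$$
time. There are $O(\log n)$ values of $U$, and all preprocessing takes $O(k|E|L^2)$ time. Substituting the bound on $|E|$ proves Theorem 1.1.

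**3.6 Randomized algorithm.** We now optimize over $g$ alone and examine one random input at a time. The plan is to find a search radius by sampling and then take stochastic subgradient steps. It follows the geometric median algorithm of Cohen et al. [11].

In $O(N\log n)$ time, we compute $X$, $\nu_0$, and a table for sampling $i$ with probability $\lambda_i$. Put $D_i=w(\mu_i,\nu_0)$. The optimal barycenter cost of two equally weighted distributions is half their distance. So Theorem 1.1, with constant accuracy, deterministically gives $\tilde D_i\in[D_i,2D_i]$ in $nL^{O(1)}$ time. We compute $\tilde D_i$ only when $i$ is sampled. By (3.1), $\mathbb E\tilde D_i\le4\Gamma^*$.

*Search radius.* Draw $t=\Theta(\log(1/\delta))$ indices, and let $U_0$ be the $\lceil15t/16\rceil$th smallest sampled value of $\tilde D_i$. Markov's inequality gives $\Pr[\tilde D_i>128\Gamma^*]\le1/32$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
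$$U_0\le128\Gamma^*\qquad\text{and}\qquad\sum_{i:\,\tilde D_i\le U_0}\lambda_i\ge\tfrac78.\tag{3.5}$$
Fix an outcome that satisfies (3.5).

LEMMA 3.5. $w(\nu_0,\nu^*)\le8U_0$.

*Proof.* Write $\Delta=w(\nu_0,\nu^*)$. The difference $w_G(\mu_i-\nu^*)-w_G(\mu_i-\nu_0)$ is always at least $-3\Delta$. If $D_i\le U_0$, it is at least $(\Delta-U_0)-3U_0$. Since $\nu^*$ is optimal,
$$0\ge\Gamma_G(\nu^*)-\Gamma_G(\nu_0)\ge\tfrac78\Delta-4U_0-\tfrac38\Delta.\qquad∎$$

If $U_0=0$, we return $\nu_0$. Otherwise, let $U$ be a sufficiently large constant multiple of $U_0$, and put $U_i=3\tilde D_i+24U_0$. Lemma 3.5 gives $c(g^*)\le U$ and $c(f_i^*)\le U_i$. Define the convex functions
$$h_i(g)=\min\{F_i(g,f):f\ge0,\ c(f)\le U_i\},\qquad h=\sum_i\lambda_ih_i.$$
By Lemma 3.4, it suffices to find $g$ with $h(g)\le h(g^*)+O(\varepsilon\Gamma^*)$.

*Approximate subgradients.* For fixed $g$ and $i$, apply Lemma 3.1 to the minimization defining $h_i(g)$, with $\eta=\varepsilon U_i$. This takes $O(|E|L^3/\varepsilon)$ time and returns a vector $\xi$ with $\|\xi\|_\infty\le1$.

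Replace the norm in $F_i$ by the inner product with $\xi$, and minimize over $f$. The resulting function is a lower bound on $h_i$ everywhere, and is within $\varepsilon U_i$ of $h_i$ at $g$. Let $\gamma$ be the restriction of $A^\top\xi$ to $E_0$, plus a subgradient of $\mathrm{pen}+\varepsilon c$ at $g$. Then
$$h_i(g')\ge h_i(g)+\langle\gamma,g'-g\rangle-\varepsilon U_i\ \text{ for all }g'\ge0,\qquad|\gamma_e|=O(Lc_e).\tag{3.6}$$

*Multiplicative weight updates.* Identify $\{g\ge0:c(g)\le U\}$ with a simplex as before. In round $t=1,\dots,\tau$, draw a fresh index, compute $\gamma_t$ at the current point $g_t$, and update by exponential weights with the linear loss $\langle\gamma_t,\cdot\rangle$.

For losses bounded by $\Lambda$ on $\Delta_m$, exponential weights has regret $O(\Lambda\sqrt{\tau\log m})$ [5]. Hence the quantities $Z_t=\langle\gamma_t,g_t-g^*\rangle$ satisfy $|Z_t|=O(LU)$ and $\sum_tZ_t\le O(LU\sqrt{\tau L})$.

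By (3.6), the expectation of $Z_t$ given the earlier rounds is at least $h(g_t)-h(g^*)-\varepsilon\,\mathbb EU_i$. Let $\bar g$ be the average of the $g_t$. Convexity and Azuma's inequality give, with probability at least $1-\delta/2$,
$$h(\bar g)-h(g^*)\le\varepsilon\,\mathbb EU_i+O\Big(LU\sqrt{(L+\log(1/\delta))/\tau}\Big).$$
Both $U$ and $\mathbb EU_i$ are $O(\Gamma^*)$, so $\tau=O(\varepsilon^{-2}L^3\log(1/\delta))$ rounds suffice. We repair $\bar g$ by Lemma 3.2(ii) and return the resulting distribution. Each round takes $n\varepsilon^{-(d+3)/2}L^{O(1)}$ time. This proves Theorem 1.2.

## 4 Limits on the Exponent

**4.1 Size of a candidate set.** Let $X$ contain the vertices of $\lfloor n/(d+1)\rfloor$ disjoint translates of a regular simplex of inradius one. Fix one translate, with vertices $v_0,\dots,v_d$, and a point $y$ within distance $1/2$ of its center. The barycentric coordinates $\beta_i$ of $y$ are at least $1/(2d+2)$.

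Let $\mu_i$ be the point mass at $v_i$, and let $\lambda_i$ be proportional to $\beta_i\|v_i-y\|$. These weights are bounded below by a positive constant. The function $\Psi(z)=\sum_i\lambda_i\|v_i-z\|$ has gradient zero at $y$.

The Hessian of $\Psi$ is $\sum_i\lambda_i(I-u_iu_i^\top)/\|v_i-z\|$, where $u_i$ is the unit vector from $z$ to $v_i$. Since $d\ge2$, these vectors are not all parallel. By compactness, the Hessian is uniformly positive definite on the inscribed ball. By convexity, for small $\varepsilon$, the inequality $\Psi(z)\le(1+\varepsilon)\Psi(y)$ forces $\|z-y\|=O(\sqrt\varepsilon)$.

Since $\Gamma(\nu)=\mathbb E_{z\sim\nu}\Psi(z)$, every $(1+\varepsilon)$-approximate barycenter has an atom within $O(\sqrt\varepsilon)$ of $y$. Balls of this radius around the points of $Y$ therefore cover a set of volume $\Omega(n)$. This proves Theorem 1.3.

**4.2 Encoding a constraint problem.** The NP-hardness proof of [3] encodes cliques as cheap tuples of points. Our reduction also encodes solutions as cheap tuples, but it must control the accuracy closely. A unique solution could carry so little mass that an approximate barycenter would ignore it. We therefore give every solution many encodings, by masking it with random polynomials as in secret sharing [20].

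Take an instance of $\mathrm{CSP}(K,r)$. By adding forbidden values, we may assume that $p\ge K$ is prime. Put $q=2r$, and fix an integer $b$ with $b^2\ge q$. Below, hidden constants may depend on $K$, $r$, and $b$.

Let $D_0=\lceil K/b^2\rceil$ and $D=D_0+b^2$. After adding unconstrained variables, index the variables as $z_{j,\beta}$, with $1\le j\le D_0$ and $1\le\beta\le b^2$.

Let $\Sigma=\mathbb F_p^{b^2}$. In a *word* $Z\in\Sigma^D$, the symbol $Z_{D_0+\beta}$ lists the coefficients of a polynomial $P_\beta$ of degree less than $b^2$. The word *encodes* the assignment
$$z_{j,\beta}=Z_j[\beta]-P_\beta(j).$$
Each constraint thus reads at most $q$ symbols. For each set $S\subseteq\{1,\dots,D\}$ of size $q$, let $\mathcal A_S\subseteq\Sigma^S$ consist of the partial words that satisfy all constraints reading only symbols in $S$. A word $Z$ encodes a solution if and only if $Z_S\in\mathcal A_S$ for every $S$. We may assume that every $\mathcal A_S$ is nonempty, since otherwise there is no solution.

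LEMMA 4.1. *Let $Z$ encode a fixed assignment, with independent uniformly random polynomials $P_\beta$. Then $\Pr[Z_S=\sigma]\le p^{q^2}|\Sigma|^{-q}$ for all $S$ and $\sigma$.*

*Proof.* Discard the entries $Z_j[\beta]$ for which $j\le D_0$ and both $j$ and $D_0+\beta$ belong to $S$. There are at most $q^2$ of them. For each $\beta$, the remaining entries of $Z_S$ that depend on $P_\beta$ are either its coefficients, or shifts of its values at no more than $q\le b^2$ distinct points. In both cases they are independent and uniform in $\mathbb F_p$. ∎

**4.3 The barycenter instance.** Identify $\Sigma$ with the grid of spacing $p^{-b}$ in $[0,1)^b$, and define
$$e(t)=\frac{(2t,\ \|t\|^2-1)}{\|t\|^2+1}\in\mathbb R^{b+1}.$$
These are rational unit vectors. The distance between $e(t)$ and $e(t')$ is $2\|t-t'\|/\sqrt{(1+\|t\|^2)(1+\|t'\|^2)}$. So distinct ones are at least $2\tau$ apart, where $\tau=p^{-b}/(b+1)$.

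We work in dimension $d=D(b+1)+2$, viewed as $D$ blocks and two extra coordinates. For $\sigma\in\mathcal A_S$, the *code point* $x(S,\sigma)$ has $e(\sigma_j)$ in each block $j\in S$, and zeros elsewhere. Put $\theta=q/D<1$ and $\alpha=\sqrt{q(1-\theta)}$. For a word $Z$, let $y(Z)$ have blocks $\theta e(Z_j)$ and extra coordinates zero. If $Z$ encodes a solution, then
$$\|x(S,Z_S)-y(Z)\|^2=q(1-\theta)^2+(D-q)\theta^2=\alpha^2\quad\text{for every }S.\tag{4.1}$$

To *decode* a point $y\in\mathbb R^d$, choose for each block $y_j$ the first symbol $t$ that maximizes $\langle e(t),y_j\rangle$. Call $y$ *good* if the decoded word encodes a solution.

LEMMA 4.2. *There is $\gamma=\Omega(p^{-2b})$, with $\gamma\le1$, such that the following holds. If $y$ is not good and $\sigma^S\in\mathcal A_S$ for each $S$, then the average of $\|x(S,\sigma^S)-y\|$ over $S$ is at least $\alpha+\gamma$.*

*Proof.* Write $y_j=\rho_ju_j$ with $\rho_j\ge0$ and $\|u_j\|=1$. Let $\mathbf 1_S\in\mathbb R^D$ be the indicator vector of $S$. Expanding the squares and dropping the extra coordinates gives
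$$\|x(S,\sigma^S)-y\|^2\ge\|\mathbf 1_S-\rho\|^2+\sum_{j\in S}\rho_j\|e(\sigma_j^S)-u_j\|^2.\tag{4.2}$$

Let $\Psi(\rho)$ be the average of $\|\mathbf 1_S-\rho\|$ over $S$. This function is coercive, and it is strictly convex because the points $\mathbf 1_S$ are not collinear. Their centroid $\theta\mathbf 1$ is at distance $\alpha$ from each of them, so the gradient of $\Psi$ vanishes there. Thus $\Psi\ge\alpha$ everywhere. Outside $[\theta/2,1]^D$, we have $\Psi\ge\alpha+\gamma_0$ for a constant $\gamma_0>0$.

It remains to treat $\rho\in[\theta/2,1]^D$. The decoded word $Z$ has $Z_S\notin\mathcal A_S$ for some $S$, so $\sigma_j^S\ne Z_j$ for some $j\in S$. Among the vectors $e(t)$, the vector $e(Z_j)$ is nearest to $u_j$. Hence $\|e(\sigma_j^S)-u_j\|\ge\tau$. For this $S$, the sum in (4.2) is at least $\theta\tau^2/2$, while $\|\mathbf 1_S-\rho\|\le\sqrt D$. The corresponding distance therefore exceeds $\|\mathbf 1_S-\rho\|$ by $\Omega(\tau^2)$. The number of sets $S$ is constant, so the lemma follows. ∎

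Three *sink points* absorb the mass that solutions do not use. Their blocks are zero, and their extra coordinates are
$$o_1=(10q,0),\qquad o_2=(-6q,8q),\qquad o_3=(-6q,-8q).$$
They are at least $16q$ apart. Each is at distance $\Lambda=\sqrt{100q^2+q}\le10.1q$ from every code point.

Put $m_0=p^{-q^2}/3$ and $m_1=(1-m_0)/3$. For each $S$ and each $t\in\{1,2,3\}$, define a distribution $\mu_{S,t}$. It has mass $m_1$ at each of the two sinks other than $o_t$, and spreads the remaining mass $m_0+m_1$ uniformly over the code points of $S$. These $3\binom Dq$ distributions have equal weights.

**4.4 Analysis.** We compare the optimum with the cost of any distribution that avoids the good points.

LEMMA 4.3. *If a solution exists, then $\Gamma^*\le m_0\alpha+m_1\Lambda$.*

*Proof.* Let $Z$ be a random encoding of a solution, as in Lemma 4.1. Let $\nu$ place mass $m_1$ at each sink, and distribute mass $m_0$ according to the law of $y(Z)$.

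Each code point of $\mu_{S,t}$ has mass at least $\frac13|\Sigma|^{-q}\ge m_0\Pr[Z_S=\sigma]$. We can therefore supply every $y(Z)$ from $x(S,Z_S)$, at total cost $m_0\alpha$ by (4.1). The remaining mass $m_1$ on code points moves to $o_t$, at cost $m_1\Lambda$. The mass on the other two sinks stays in place. ∎

LEMMA 4.4. *If no atom of $\nu$ is good, then $\Gamma(\nu)\ge m_0(\alpha+\gamma)+m_1\Lambda$.*

*Proof.* Give each code point the price $a_1=\alpha+\gamma$, and each sink the price $a_2=(\Lambda-a_1)/2$. Since $q\ge4$, we have $0\le a_1\le q\le a_2\le5.05q$.

Let $\varphi_{S,t}(y)$ be the minimum, over $x$ in the support of $\mu_{S,t}$, of $\|x-y\|$ minus the price of $x$. Integrating over an optimal coupling gives
$$w(\mu_{S,t},\nu)\ge(m_0+m_1)a_1+2m_1a_2+\langle\varphi_{S,t},\nu\rangle=m_0a_1+m_1\Lambda+\langle\varphi_{S,t},\nu\rangle.$$
It suffices to prove that $\sum_{S,t}\varphi_{S,t}(y)\ge0$ whenever $y$ is not good.

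Suppose that $\|y\|\le2q$. In the definition of $\varphi_{S,t}(y)$, a code point gives a value of at most $2q+\sqrt q\le2.5q$. A sink gives at least $8q-5.05q=2.95q$. Every minimum is therefore attained at a code point, and Lemma 4.2 proves the inequality.

Suppose that $\|y\|>2q$. Fix $S$, and consider three minimizers, one for each $t$.

- If all three are code points, each is at distance at least $2q-\sqrt q\ge a_1$ from $y$.
- If both kinds occur, their distances from $y$ sum to at least $\Lambda$. Their prices sum to at most $a_1+2a_2=\Lambda$.
- If all three are sinks, they are not all equal, because $\mu_{S,t}$ omits $o_t$. Their distances from $y$ sum to at least $16q\ge3a_2$.

In each case $\sum_t\varphi_{S,t}(y)\ge0$. ∎

Since $m_0\alpha+m_1\Lambda<5q$, choose a rational $\varepsilon\le m_0\gamma/(5q)$ with $\varepsilon=\Omega(p^{-2b-q^2})$. If a solution exists, Lemmas 4.3 and 4.4 show that every $(1+\varepsilon)$-approximate barycenter has a good atom. We run the assumed algorithm, decode all output atoms, and test the resulting assignments.

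The instance has bit length $\mathsf S=O(p^{qb^2}\log p)$. Decoding multiplies the running time by $\widetilde O(p^{b^2})$. For fixed $b$ and $K\to\infty$, we have $d=(1+o(1))K(b+1)/b^2$. The exponent of $p$ in the total time is therefore
$$\Big(\kappa\,\frac{(2b+q^2)(b+1)}{b^2}+o(1)\Big)K.$$
Choosing first $b$ and then $K$ sufficiently large makes this at most $(2\kappa+\eta)K$. This proves Theorem 1.4.

## 5 Conclusion

We reduced the exponent of $1/\varepsilon$ for the 1-Wasserstein barycenter from $2d+4$ to $(d+3)/2$ with a deterministic algorithm. With randomization, the exponent $(d+7)/2$ is attainable in time near-linear in the input size. The term $d/2$ is necessary for candidate sets that depend only on the input locations, and for general algorithms under the hyperclique hypothesis. Three questions remain.

- What is the best additive constant in the exponent $d/2+O(1)$, particularly in the plane?
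- Can Theorem 1.2 be made deterministic?
- Is a running time of $\widetilde O(N\varepsilon^{-d/2-O(1)})$ possible for the 2-Wasserstein barycenter?
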